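# Largest even-dimensional simplices in high-dimensional cubes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the maximum volume of a $j$-simplex in the unit $n$-cube for every even $j\ge4$ and every $n\ge Cj^{3/2}$, where $C$ is a universal constant. Equivalently, we find D-optimal spring balance weighing designs in this range. The answer is a closed formula if $4\mid n(j+2)$ or if $j$ is sufficiently large, and a maximum over a fixed finite list otherwise. Throughout the range, a largest simplex can be constructed in expected time polynomial in $n$. The exponent $3/2$ cannot be lowered. For odd $j$, we show that the same problem, with $n$ polynomial in $j$, contains the existence problem for finite projective planes.

*MSC:* 52B55; 05B20; 62K05; 15A15

*Keywords:* Simplex; Cube; Determinant; Weighing design; Gram–Schmidt walk

## 0. Introduction

For a convex body $K\subset\mathbb E^n$, let $\sigma(K,j)$ be the largest $j$-measure of a $j$-simplex in $K$. Brieden, Gritzmann and Klee [4] approximate $\sigma(K,j)$ by enclosing $K$ in an ellipsoid. They turn to ellipsoids for want of a natural family of polytopes whose largest simplices can be computed efficiently, and they point to the cube as an unsolved case. That case is our subject. The number
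$$\beta(j,n)=\bigl(j!\,\sigma([0,1]^n,j)\bigr)^2$$
is the maximum of $\det AA^{\mathrm T}$ over $A\in\{0,1\}^{j\times n}$. The maximizers are the D-optimal designs for weighing $j$ objects in $n$ trials on a spring balance.

Throughout the paper,
$$v=j+1\ge5,\qquad k=\lfloor v/2\rfloor,\qquad \mu=\frac{nk(v-k)}{vj}.$$
The classical bound $\beta(j,n)\le v\mu^j$ can be attained only by a regular simplex, and only when $\mu$ is an integer; see [8,9,13,15] for the bound and for families of optimal designs. The value of $\beta(j,n)$ is known for $j\le6$ [8,13,14,16]. For $j\equiv3\pmod4$ and sufficiently large $n$, it is expressed in [1] through extremal regular graphs that are not known in general. We are aware of no even $j\ge8$ for which it had been found for all large $n$.

Let $j$ be even, so that $v\mu=n(j+2)/4$. In the *integral case* $v\mu\in\mathbb Z$, write $v\mu=vt+s$ with integers $t$ and $0\le s<v$, and put
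$$\beta_0=t^{v-s-1}(t+1)^{s-1}\bigl(v(t+1)-s\bigr),\qquad n_0=2\sqrt{vs(v-s)}.$$
Our main result is that $\beta(j,n)\le\beta_0$ for $n\ge Cj$, and that for each $\varepsilon>0$,
$$\begin{aligned}\beta(j,n)&=\beta_0&&\text{if } n\ge\max\{(1+\varepsilon)n_0,\ C_\varepsilon\, j\log j\},\\ \beta(j,n)&<\beta_0&&\text{if } Cj\le n<(1-C/j)\,n_0.\end{aligned}$$
Since $n_0\le v^{3/2}$, equality holds whenever $n\ge Cj^{3/2}$. For $4\mid n$ we have $s\equiv n/4\pmod v$, so the choice $s\approx v/2$ shows that the exponent is best possible.

In the *half-integral case*, $4\mid j$ and $n$ is odd. For $\chi=\pm1$, let $\rho_0,\dots,\rho_j$ be the integers with sum $v\mu+\chi/2$ that differ by at most 1 and satisfy $\chi\rho_0\ge\dots\ge\chi\rho_j$. Put
$$p=\sum_{a=1}^{j}\frac1{\rho_a},\qquad p'=\sum_{a=1}^{j/4}\frac1{\rho_a},\qquad \beta_\chi=\bigl((\rho_0-p')p+(1-\chi p')^2\bigr)\prod_{a=1}^j\rho_a.\tag{1}$$
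We prove that, for a universal constant $j_0$,
$$\beta(j,n)=\max\{\beta_1,\beta_{-1}\}\qquad\text{if } j\ge j_0\text{ and } n\ge Cj^{3/2}.$$
For $j<j_0$ and $n\ge Cj^{3/2}$, a search of bounded size gives the answer. We do not compute the constants, nor the value of $\beta(j,n)$ below the threshold. For odd $j$ we give no formula, and Theorem 3.6 shows that one would decide which projective planes exist.

The upper bounds come from an identity that exploits the integrality of Gram matrices. The lower bounds require vertices of the cube at exactly prescribed distances. Fourier methods produce such configurations when $n$ is a high power of $j$. The general theorem of Kuperberg, Lovett and Peled [12] needs $n$ of order at least $j^{12}$ here, and Davis [5] counts partial Hadamard matrices for $n\gg j^3$. We use instead the Gram–Schmidt walk of Bansal, Dadush, Garg and Lovett [3] on a matrix of staircase shape. We combine it with the absorption method and with the four-point trades familiar from integral designs [7].

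Section 1 collects notation and standard facts. Section 2 constructs the simplices, and Section 3 proves that they are largest.

## 1. Preliminaries

### 1.1. Conventions and the model of computation

The letters $c,C$ denote positive universal constants whose values may change, and the constants in $O(\cdot)$ are universal. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $e_a$ for the standard unit vectors, and $\mathbf 1$ for the all-ones vector. Algorithms run on a binary Turing machine with random bits. Their output is always correct, and only their running time is random.

### 1.2. Some volume and matrix formulas

Let $\Pi=I-\mathbf 1\mathbf 1^{\mathrm T}/v$. A *form* is a matrix $S=\Pi M\Pi$, where $M$ is a symmetric integer $v\times v$ matrix, called a *representative* of $S$. Its determinant on $\mathbf 1^\perp$ is denoted by $\det'S$; thus $v\det'S=\mathbf 1^{\mathrm T}\operatorname{adj}(M)\mathbf 1$. The integers
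$$d_{ab}=S_{aa}+S_{bb}-2S_{ab}=M_{aa}+M_{bb}-2M_{ab}$$
determine $S=-\frac12\Pi(d_{ab})\Pi$. Direct calculation gives
$$\sum_b d_{ab}=vS_{aa}+\operatorname{tr}S\equiv vM_{aa}+\operatorname{tr}M\pmod 2,\tag{2}$$
$$v\operatorname{tr}S=j\operatorname{tr}M-2\sum_{a<b}M_{ab},\tag{3}$$
and, for every real symmetric $M$,
$$\|\Pi M\Pi\|_F^2=\|M\|_F^2-\frac2v\|M\mathbf 1\|^2+\frac1{v^2}(\mathbf 1^{\mathrm T}M\mathbf 1)^2.\tag{4}$$

For $N\in\{0,1\}^{v\times n}$ put $S(N)=\Pi NN^{\mathrm T}\Pi$. Call $N$ *balanced* if every column has $k$ ones.

**Proposition 1.1.** *We have $\beta(j,n)=\max_N v\det'S(N)$. Moreover, $\operatorname{tr}S(N)\le j\mu$, with equality exactly when $N$ becomes balanced on complementing some columns, an operation that preserves $S(N)$. If $v$ is odd and $N$ is balanced, then*
$$v\operatorname{diag}S(N)=N\mathbf 1+(nk^2/v)\mathbf 1.\tag{5}$$

**Proof.** Volume is convex in each vertex, so some largest simplex has the rows of a matrix $N$ as its vertices. The first assertion is then the Gram formula. A column $x$ with $i$ ones contributes $i(v-i)/v$ to the trace and $(x_a-i/v)^2$ to the $a$th diagonal entry. This gives the rest. □

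Let $\mathscr R_m$ be the space of real symmetric $m\times m$ matrices with zero diagonal and zero row sums, and $\mathscr L_m$ the set of its integer members. Note that $\mathscr R_3=\{0\}$. We pad matrices with zeros when necessary.

**Proposition 1.2.** *Let $m\ge4$, $R\in\mathscr R_m$ and $a\ne c$. The mean of $R_{ac}-R_{ad}-R_{bc}+R_{bd}$ over distinct $b,d\notin\{a,c\}$ is $\frac{m-1}{m-3}R_{ac}$.*

**Proof.** Both $R_{ad}$ and $R_{bc}$ have mean $-R_{ac}/(m-2)$, and $R_{bd}$ has mean $2R_{ac}/((m-2)(m-3))$. □

### 1.3. Subgaussian vectors

A random vector or matrix $z$ is *$\kappa$-subgaussian* if $\mathbf Ee^{\langle w,z\rangle}\le e^{\kappa\langle w,w\rangle/2}$ for all $w$. A matrix has this property if each row has it conditionally on the preceding rows. The centered incidence vector of a uniformly random subset of given size is 1-subgaussian, by negative association [10] and the Cauchy–Schwarz inequality. The following estimates come from the usual net argument [18, Chapter 4].

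**Proposition 1.3.** (a) *A $\kappa$-subgaussian $p\times q$ matrix has squared norm at most $C\kappa(p+q+x)$ with probability at least $1-e^{-x}$.*

(b) *Let $z_1,\dots,z_\ell\in\mathbb R^m$ be independent, where $\ell\ge m$. Suppose that $\|\mathbf Ez_i\|=O(1)$ and that $z_i-\mathbf Ez_i$ is $O(1)$-subgaussian. With probability at least $3/4$, both $\sum z_i$ and $\sum z_iz_i^{\mathrm T}$ are within $O(\sqrt{m\ell})$ of their expectations.*

The next fact combines Krivine's device [11] with a known smoothing argument.

**Proposition 1.4.** *If $H$ is symmetric with zero diagonal and $\|H\|\le1/4$, there is an $O(1)$-subgaussian sign vector $x$ with $\mathbf Exx^{\mathrm T}=I+H$.*

**Proof.** The operator norm is submultiplicative for entrywise products, so $H'=(\sin(\pi H_{ab}/2))$ has norm at most $\sinh(\pi/8)<1/2$. Let $x$ list the signs of a centered Gaussian vector $g$ with covariance $I+H'$. The arcsine law gives $\mathbf Exx^{\mathrm T}=I+H$. Split $g$ into independent Gaussian vectors $g_0+g_1$, where $g_0$ has covariance $I/2$. Given $g_1$, the signs are independent, and their mean vector is an $O(1)$-Lipschitz function of $g_1$. Apply Hoeffding's lemma and Gaussian concentration. □

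## 2. The lower bounds

We show that nearly regular forms are realized in the cube. Random columns come close to the target. We set some columns aside in advance, and remove the remaining error by switching entries within them.

### 2.1. Staircase matrices

Let $L$ be even, and divide $2mL$ columns into consecutive *groups* $B_1,\dots,B_{2m}$ of size $L$. A *staircase matrix* has rows $x_1,\dots,x_m$, where $x_a$ is $\pm1$ in the first $\ell_a=(m+a)L$ columns and 0 elsewhere. We shall build one row by row.

Fix a small universal $\delta>0$, to be chosen in Theorem 2.2. A set of columns is *thin* if it has at most $\delta L$ members in each group. Put $J_f=\bigcup_{g>f}B_g$.

Suppose that the rows $x_a$, $a<b$, are given, with unnormalized Gram–Schmidt vectors $\xi_a$. Let $Z_f$ have the rows $\xi_a/\sqrt{L(m+a-f)}$ for those $a$ with $m+a>f$, and let $Z_f[A]$ be its restriction to the columns in $A$. The given rows are *well spread* if $\frac12\le|\xi_a(\tau)|\le\frac32$ for $\tau\le\ell_a$ and if, for every $f\ge1$ and every thin $T$,
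$$\|Z_f[J_f]\|^2\le3,\qquad Z_f[J_f\setminus T]\,Z_f[J_f\setminus T]^{\mathrm T}\succeq\tfrac18I.\tag{6}$$

**Lemma 2.1.** *Let $L\ge C_\delta\log(2m)$, and let $x_1,\dots,x_{b-1}$ be well spread. Suppose that $y^0\in[-\frac12,\frac12]^{\ell_b}$ and that each $\langle y^0,x_a\rangle$ is an even integer. There is a random $y\in[-1,1]^{\ell_b}$ such that $y-y^0$ is 3-subgaussian and orthogonal to all $x_a$, and $y$ is a sign vector with probability at least $1-2me^{-\delta L/100}$.*

**Proof.** Let $V(A)$ be the space of vectors supported on $A$ and orthogonal to all $x_a$. Start at $y=y^0$ and repeat the following step.

Let $A=\{\tau\le\ell_b:|y(\tau)|<1\}$, and call the other columns $\tau\le\ell_b$ *frozen*. Stop if $A$ is empty. Otherwise let the *pivot* be $p=\min A$, let $B_f$ be its group, and put $F=A\cap B_f$. If the frozen columns in $J_f$ do not form a thin set, stop with *failure*. Otherwise take the shortest $u\in V(A)$ with $u(p)=1$. Move $y$ to a random endpoint of the chord of the cube through $y$ in direction $u$, with expected displacement zero. Each step freezes a column.

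*The direction exists and is short.* Put $\epsilon^2=18(1+\log 2m)/L$, which we may assume small in terms of $\delta$. Each column of $Z_f$ has squared norm at most $\epsilon^2/8$. By (6), for each $\tau\in A$ there is $h_\tau$ supported on $A\setminus F$ with $Z_fh_\tau=Z_fe_\tau$ and $\|h_\tau\|\le\epsilon$. Hence
$$\operatorname{dist}(e_\tau,V(A\setminus F))\le\epsilon\qquad(\tau\in A\setminus F).\tag{7}$$

The only constraint on $u$ not represented in $Z_f$ comes from the row $a=f-m$, if $1\le a<b$. In that case $\xi_a=x_a$ on $B_f$. Also $|F|\ge2$, because $\langle y,x_a\rangle$ and $\ell_a$ are even, so $F=\{p\}$ would make $y(p)$ an odd integer. The shortest $z$ supported on $F$ with $z(p)=1$ and $z\perp x_a$ has $\|z\|_1=2$ and squared norm $\nu=1+1/(|F|-1)$. If there is no such row, take $z=e_p$ and $\nu=1$. In both cases $z-\sum_\tau z(\tau)h_\tau\in V(A)$, and so
$$\nu\le\|u\|^2\le\nu+4\epsilon^2\le3.\tag{8}$$

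*The displacement is subgaussian.* As in [3], a *phase* is a maximal run of steps with the same pivot. Use the subscript $i$ for step $i$. Put $g_i=u_i$ if step $i$ begins a phase, and $g_i=u_i-u_{i-1}$ otherwise. The spaces $V_i=V(A_i\setminus\{p_i\})$ decrease, and $u_i\perp V_i$ by minimality. Thus $g_i\perp V_i$, while $g_i\in V_{i-1}$ for $i>1$. The $g_i$ are therefore pairwise orthogonal, and $\sum\|g_i\|^2\le3$ within each phase.

Fix $w$ and put $\gamma_i=\langle w,u_i\rangle$. Let $z_i,z_i'$ be the pivot coordinate before and after step $i$. The ratio
$$\frac{\cosh\gamma_i+z_i'\sinh\gamma_i}{\cosh\gamma_i+z_i\sinh\gamma_i}$$
has conditional mean 1. With $\psi(z,\gamma)=\log(\cosh\gamma+z\sinh\gamma)-z\gamma$, the product of these ratios has logarithm
$$\langle w,y-y^0\rangle+\sum_i\bigl(\psi(z_i',\gamma_i)-\psi(z_i,\gamma_i)\bigr).$$
Since $\psi(z,\cdot)$ is the cumulant generating function of a centered random sign, we have $\psi\ge0$, $\psi(z,0)=0$ and $|\partial_\gamma\psi|\le|\gamma|$. Within a phase $z_i'=z_{i+1}$, so summation by parts bounds the last sum from below by $-\Phi(w)$, where
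$$\Phi(w)=\frac12\sum_{\text{phases}}\Bigl(\sum_{i\text{ in the phase}}|\langle w,g_i\rangle|\Bigr)^2.$$
At every stopping time we therefore have
$$\mathbf E\exp\bigl(\langle w,y-y^0\rangle-\Phi(w)\bigr)\le1.\tag{9}$$
The inequalities of Cauchy–Schwarz and Bessel give $\Phi(w)\le\frac32\|w\|^2$, as required.

*Failure is unlikely.* Fix a group $B$, and stop the walk also when the pivot reaches or passes $B$. Call step $i$ *long* if $\|g_i\|^2\ge\epsilon$, and *short* otherwise. The first step of a phase is long.

In each phase the short steps satisfy $\sum\|g_i\|^2\le10\sqrt\epsilon$. If $\nu=1$, this is immediate from (8). Otherwise (8) shows that the short steps with $|F|>1+\epsilon^{-1/2}$ contribute at most $\sqrt\epsilon+4\epsilon^2$. Each of the at most $\epsilon^{-1/2}$ other values of $|F|$ contributes at most $\epsilon+4\epsilon^2$. If $Q$ is the orthogonal projection onto the span of the long $g_i$, it follows that
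$$\Phi(w)\le3\|Qw\|^2+10\sqrt\epsilon\,\|w\|^2.\tag{10}$$

For $\tau\in B$, let $i$ be the last step with $\tau\in A_i$. By (7), the vectors $g_1,\dots,g_i$ contribute at most $\epsilon^2$ to $\|Qe_\tau\|^2$, and $|u_i(\tau)|\le\sqrt3\,\epsilon$. Hence $g_{i+1}$, if it exists and is long, contributes at most $3\epsilon$. The later vectors vanish at $\tau$. Thus $\|Qe_\tau\|^2\le4\epsilon$.

For $w$ supported on $B$, the right side of (10) is therefore $\frac12w^{\mathrm T}Gw$, where $G\succeq0$, $\|G\|\le7$ and $\operatorname{tr}G\le44\sqrt\epsilon L$. Let $\zeta$ be the restriction of $y-y^0$ to $B$. Averaging (9) over a standard Gaussian $w\in\mathbb R^B$ (the method of mixtures [6]) gives
$$1\ge\mathbf E\Bigl[\det(I+G)^{-1/2}e^{\zeta^{\mathrm T}(I+G)^{-1}\zeta/2}\Bigr]\ge e^{-22\sqrt\epsilon L}\,\mathbf Ee^{\|\zeta\|^2/16}.$$
If $B$ causes failure, then $\|\zeta\|^2\ge\delta L/4$. This has probability at most $e^{22\sqrt\epsilon L-\delta L/64}\le e^{-\delta L/100}$. Sum over the groups. □

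**Theorem 2.2.** *For each $K\ge1$ there is $C_K$ with the following property. Let $L\ge C_K\log(2m)$ be even, and let $E$ be a symmetric integer $m\times m$ matrix with zero diagonal and $\|E\|\le Km\sqrt L$. Then some staircase matrix $X$ satisfies $XX^{\mathrm T}=\operatorname{diag}(\ell_a)+2E$.*

**Proof.** Call the target $\Gamma$. Then $\Gamma\succeq\frac12mLI$. Write $\Gamma=UDU^{\mathrm T}$ with $U$ unit lower triangular and $D$ diagonal, so that $D_{aa}\ge mL/2$. The Schur complement formula gives $\sum_{a<b}U_{ba}^2D_{aa}\le4\|E\|^2/(mL/2)$, whence
$$\sum_{a<b}U_{ba}^2\le16K^2/L.\tag{11}$$

Suppose that $x_1,\dots,x_{b-1}$ have the right inner products. Then $y^0=\sum_{a<b}U_{ba}\xi_a$ satisfies $\langle y^0,x_a\rangle=2E_{ab}$. If these rows are well spread and $\|y^0\|_\infty\le1/2$, apply Lemma 2.1 and put $x_b=y$ and $\xi_b=y-y^0$. If either condition is violated, or if the walk fails, halt and set all undefined $\xi_a$ equal to zero.

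The matrix $\Xi$ with rows $\xi_a$ is 3-subgaussian. By (11), a given coordinate of a given $y^0$ exceeds $1/2$ in modulus with probability at most $2e^{-L/(384K^2)}$. It remains to verify (6).

Fix $f$ and form $Z=Z_f[J_f]$ from all of $\Xi$. Renumber its rows by $i=m+a-f$ and its groups by $1,2,\dots$. Row $i$ is then supported on the first $i$ groups. Let $I_h=[2^h,2^{h+1})$. Each of the $O(\log2m)$ block estimates below follows from Proposition 1.3(a) and fails with probability at most $e^{-\delta L}$.

Let $W$ be the strictly lower triangular part of $ZZ^{\mathrm T}$. By the halting rule and the first inequality in (6), row $i$ of $W$ is conditionally $9/(Li)$-subgaussian. The rows in $I_h$ involve at most $2^{h+1}$ columns, so they form a block of squared norm at most $C(2^h+\delta L)/(2^hL)$. Summing over $h$ gives
$$\|W\|^2\le C\bigl(\delta+\log(2m)/L\bigr).$$

Next let $T\subset J_f$ be thin, and put $\delta'=\delta\log(e/\delta)$. An entry of $\Xi$ with row in $I_h$ and group in $I_g$ is *near* if $2^h\le\delta L2^g$, and *far* otherwise.

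- For fixed $g$, the near entries of $\Xi[T]$ occupy at most $2\delta L2^g$ rows and $\delta L2^g$ columns, and there are at most $\exp(\delta'L2^g)$ choices for these columns. They form a block of squared norm at most $C\delta'L2^g$, simultaneously for all $T$.
- For fixed $h$, far entries occur only if $2^h>\delta L$, and they occupy at most $2^h$ rows and $2^{h+1}/\delta$ columns of $\Xi$. They form a block of squared norm at most $C2^h/\delta$.

Consequently, whenever $L\sum_i i\theta_i^2=1$,
$$\|\theta^{\mathrm T}\Xi[T]\|^2\le C\delta'L\sum_g2^g\sum_{i\ge2^g}\theta_i^2+\frac C\delta\Bigl(\sum_h2^{h/2}\|\theta_{I_h}\|\Bigr)^2\le C\delta'+\frac{C\log(2m)}{\delta L}.$$
This bounds $\|Z[T]\|^2$. Choosing first $\delta$ and then $C_K$, we obtain $2\|W\|+\|Z[T]\|^2\le1/8$.

A successfully completed row has $\frac12\le|\xi_a(\tau)|\le\frac32$ for $\tau\le\ell_a$, so its diagonal entry in $ZZ^{\mathrm T}$ lies in $[\frac14,\frac94]$. Hence every initial segment of completed rows is well spread. Altogether, the construction fails with probability $O(m^2L)e^{-cL/K^2}<1/4$. □

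### 2.2. Absorbing an error

A *switching matrix* has entries $0,\pm1$ and zero column sums. If $Z$ and $Z'$ are switching matrices with $m$ rows and the same support, then
$$R=\tfrac12(Z'Z'^{\mathrm T}-ZZ^{\mathrm T})\in\mathscr L_m,$$
and we say that $Z$ *absorbs* $R$. A *matching* is a matrix whose columns are vectors $e_a-e_b$ with disjoint supports. An $m$-rowed matching is *full* if it has $\lfloor m/2\rfloor$ columns.

**Lemma 2.3.** *Let $m\ge4$, and let $\ell$ be a positive multiple of $m$. There is an $m\times\ell$ switching matrix $Z$ with the following properties.*

1. *For even $m$ it has no zeros. For odd $m$ it has one zero in each column and equally many in all rows.*
2. *$\|ZZ^{\mathrm T}-\nu(I-\mathbf 1\mathbf 1^{\mathrm T}/m)\|\le C\sqrt{m\ell}$ for some $0\le\nu\le2\ell$.*
3. *For each $R\in\mathscr L_m$ with $\|R\|\le\ell/50$, it absorbs some $R'$ with $\|R-R'\|\le C\sqrt{m\ell}$.*

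**Proof.** Fix a support as in property 1. Put $h=\lfloor m/2\rfloor$ and $\kappa=4h(h-1)/(m(m-3))\ge4/5$. Given $R$, generate the columns independently as follows. Choose a uniformly random full matching $P$ on the support of the column, and let $H$ be the off-diagonal part of $2P^{\mathrm T}RP/(\kappa\ell)$. Then $\|H\|\le1/5$. Take the column $Px$, with $x$ from Proposition 1.4.

Averaged over the columns, $P$ is uniform among all full matchings. By Proposition 1.2, the mean of $PHP^{\mathrm T}$ is therefore $2R/\ell$. The resulting matrix $Z_R$ satisfies
$$\mathbf EZ_RZ_R^{\mathrm T}=\frac{2h\ell}{m-1}(I-\mathbf 1\mathbf 1^{\mathrm T}/m)+2R.$$
By Proposition 1.3(b), some outcome lies within $C\sqrt{m\ell}$ of this mean. Let $Z$ be such an outcome for $R=0$. □

The next lemma moves an error onto fewer rows.

**Lemma 2.4.** *Let $m\ge4$ and $q=\lfloor m/4\rfloor$. There are $O(1)$ full matchings $P_i$ such that each $R\in\mathscr L_m$ admits symmetric integer matrices $E_i$ with zero diagonal satisfying*
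$$\|E_i\|\le C(\|R\|+m),\qquad R-\sum_iP_iE_iP_i^{\mathrm T}\in\mathscr L_{m-q}.$$

**Proof.** Any matching extends to a full one, and every term $P_iE_iP_i^{\mathrm T}$ lies in $\mathscr L_m$. If $P,P'$ are matchings on disjoint sets and $B$ is an integer matrix, then $PBP'^{\mathrm T}+P'B^{\mathrm T}P^{\mathrm T}$ is a term of this kind.

Choose disjoint $q$-sets $V_1,\dots,V_4$, where $V_1$ consists of the last $q$ indices. Let $P_{ab}$ match $V_a$ to $V_b$ in order, with the positive entries in $V_a$. Subtract $P_{12}R_{V_1V_1}P_{12}^{\mathrm T}$ to clear the block $V_1\times V_1$. If $B$ is the resulting block on $V_1\times V_2$, clear it by subtracting $P_{14}BP_{23}^{\mathrm T}$ and its transpose.

The rows in $V_1$ now form an integer matrix $B'$ with zero row sums, supported on the complement $W$ of $V_1\cup V_2$. Take a graph on $W$ of bounded degree with Laplacian spectral gap at least $c$ [2], and let $G$ be its signed incidence matrix. Then $B'=FG^{\mathrm T}$ for a real $F$ with $\|F\|\le C\|B'\|$. By total unimodularity, each row of $F$ can be rounded to neighboring integers without affecting this equation. The rounding changes $\|F\|$ by $O(m)$.

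Split $G$ into $O(1)$ matchings $G_i$, with corresponding column blocks $F_i$ of $F$. Subtracting all $P_{12}F_iG_i^{\mathrm T}$ and their transposes clears the rows in $V_1$. □

**Lemma 2.5.** *For even $L\ge C\log v$, there is a switching matrix $Z$ with $v$ rows, $O(vL)$ columns and $\|Z\|^2=O(vL)$ that absorbs every $R\in\mathscr L_v$ with $\|R\|\le vL/50$.*

**Proof.** Start with $m=v$ and repeatedly replace $m$ by $m'=m-\lfloor m/4\rfloor$. The values $m\ge4$ that occur sum to at most $7v$. For each of them, include in $Z$ the matrix of Lemma 2.3 with $\ell=mL$. Include also the blocks $P_iX$, where the $P_i$ come from Lemma 2.4 and $X$ is a staircase matrix with $\lfloor m/2\rfloor$ orthogonal rows. These blocks have $O(mL)$ columns and squared norm $O(mL)$.

Suppose that the current error lies in $\mathscr L_m$ and has norm at most $mL/50$. The first block reduces its norm to $O(m\sqrt L)$. Lemma 2.4 then gives matrices $E_i$ of norm $O(m\sqrt L)$, and $P_iX$ absorbs $P_iE_iP_i^{\mathrm T}$ by Theorem 2.2. The remainder lies in $\mathscr L_{m'}$ and has norm $O(m\sqrt L)\le m'L/50$. The process ends in $\mathscr L_3=\{0\}$. □

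### 2.3. Simplices with prescribed edge lengths

**Theorem 2.6.** *There are $c,C>0$ such that the following holds for $n\ge Cv\log v$. Let $S$ be a form with*
$$\operatorname{tr}S=j\mu,\qquad\|S-\mu\Pi\|\le cn,\qquad v\,\|\Pi\operatorname{diag}S\|\le cn.$$
*If $v$ is even, assume also that $\operatorname{diag}S$ is constant. Then $S=S(N)$ for a balanced $N\in\{0,1\}^{v\times n}$, which can be found in expected time polynomial in $n$.*

**Proof.** Fix a small universal $\eta>0$, and take $c=\eta$ and $C$ large in terms of $\eta$. For a form $G$, put $\operatorname{dev}G=\min_x\|G-x\Pi\|$.

*The row sums.* Let $M$ represent $S$. For odd $v$, define $r$ by $v\operatorname{diag}S=r+(nk^2/v)\mathbf 1$. By (2), $r_a=\sum_bd_{ab}-nk$. For even $v$, (2) gives $\operatorname{tr}M\equiv nk\pmod2$, and we choose integers $r_a\equiv M_{aa}\pmod2$ with sum $nk$ and differences at most 2. In both cases $r$ is an integer vector with sum $nk$, we have $\|\Pi r\|\le\eta n$, and all $r_a-M_{aa}$ have the same parity.

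If $N$ is balanced with row sums $r$, the form $S-S(N)$ has zero diagonal and all its $d_{ab}$ are even. Hence
$$S-S(N)\in\mathscr L_v.\tag{12}$$

*The reserved columns.* Let $\ell$ be the largest multiple of $v$ not exceeding $n/8$, and $L$ the largest even integer not exceeding $\eta n/v$. Take $Z_0$ from Lemma 2.3 with $m=v$, and $Z_1$ from Lemma 2.5.

For each column $z$ of these matrices, define $w$ as follows. Pair off the zero positions of $z$ and give each pair independent random opposite signs. Give a leftover position the value $-1$, and put $w=0$ elsewhere. The two vectors $\frac12(\mathbf 1+w\pm z)$ are balanced columns. They contribute $\mathbf 1+w$ to the row sums and $\frac12(\Pi ww^{\mathrm T}\Pi+zz^{\mathrm T})$ to the form. Changing signs in $(Z_0,Z_1)$ therefore adds exactly the absorbed matrix to the form.

For $Z_0$, the sums $\sum w$ and $\sum ww^{\mathrm T}$ are multiples of $\mathbf 1$ and $I$. For $Z_1$, they can be taken of norm $O(\eta n)$ by Proposition 1.3(b). We obtain a balanced matrix $N'$ with at most $n/2$ columns, for which $\operatorname{dev}S(N')$ and $\|\Pi N'\mathbf 1\|$ are $O(\eta n)$.

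*The other columns.* Complete $N'$ to $n$ columns by a uniformly random balanced matrix $N''$. We may assume that $S(N'')$ and $N''\mathbf 1$ lie within $O(\sqrt{vn})=O(\eta n)$ of their expectations. Then $\zeta=r-N'\mathbf 1-N''\mathbf 1$ has sum zero and norm $O(\eta n)$.

Correct the row sums by repeatedly moving a one, within a column of $N''$, from a row $a$ in excess to a row $b$ in deficit. The preceding estimates show that at least $n/8-O(\eta n)$ columns originally have the pattern $(1,0)$ in these rows. In at least $n/10$ of them, both entries are still unchanged. Among these choose a column of least *load*, the load being the sum of $|\zeta_i|$ over the rows $i$ already changed in that column.

The total load never exceeds $\|\zeta\|^2$, so each load stays below $10\|\zeta\|^2/n+2\|\zeta\|=O(\eta n)$. If $\Delta$ is the total change, the loads bound the absolute row sums of $\Delta^{\mathrm T}\Delta$. Thus $\|\Delta\|^2=O(\eta n)$, and $S(N'')$ changes by $O(\sqrt\eta\,n)$.

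*Absorption.* Let $N=(N',N''+\Delta)$ and $R=S-S(N)$. By (12), $R\in\mathscr L_v$. Since $R$ has trace zero,
$$\|R\|\le2\operatorname{dev}R=O(\sqrt\eta\,n)\le\ell/50.$$
Now $Z_0$ reduces the error to norm $O(\sqrt{vn})\le vL/50$, and $Z_1$ absorbs the rest.

*Running time.* Each random stage succeeds with probability at least $1/2$, even when its distribution is sampled with polynomially many bits of precision. Its outcome can be checked exactly, and the stage is repeated if necessary. Well-spreadness need not be tested: we run the walks, restart if a step is undefined, and check the final Gram matrix. Each step of a walk applies a rational affine map of polynomial size, so all numbers have polynomial size. The expanders and integer flows are computable in polynomial time. □

For even $j$ we now define the candidate forms, indexing the rows by $0,\dots,j$. In the integral case, let $\rho$ have $s$ entries $t+1$ and $v-s$ entries $t$, and put
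$$S_0=\Pi\operatorname{diag}(\rho)\Pi.$$
In the half-integral case, take $\rho$ as in (1), let $\mathbf 1_T$ be the incidence vector of $T=\{1,\dots,j/4\}$, and put
$$S_\chi=\Pi\bigl(\operatorname{diag}(\rho)+\chi e_0\mathbf 1_T^{\mathrm T}+\chi\mathbf 1_Te_0^{\mathrm T}\bigr)\Pi.$$
By (3), each candidate has trace $j\mu$. Each lies within $O(\sqrt v)$ of $\mu\Pi$ in Frobenius norm. Evaluating $\mathbf 1^{\mathrm T}\operatorname{adj}(M)\mathbf 1$ by Schur complements gives $v\det'S_0=\beta_0$ and $v\det'S_\chi=\beta_\chi$.

**Corollary 2.7.** *Let $j$ be even.*

(a) *If $n\ge Cj^{3/2}$, each candidate form equals $S(N)$ for some $N\in\{0,1\}^{v\times n}$.*

(b) *In the integral case, the same holds if $n\ge\max\{(1+\varepsilon)n_0,\ C_\varepsilon\,j\log j\}$.*

**Proof.** Part (a) follows from Theorem 2.6, because $\|\Pi\operatorname{diag}S\|\le\|S-\mu\Pi\|_F$.

For (b), note that $\|S_0-\mu\Pi\|\le1$ and
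$$v\,\Pi\operatorname{diag}S_0=(v-2)\Pi\rho,\qquad n_0=2v\|\Pi\rho\|.\tag{13}$$
Theorem 2.6 applies directly unless $n_0>cn$. In that case $\min\{s,v-s\}\ge\|\Pi\rho\|^2$ tends to infinity with $C_\varepsilon$, and we use $o(\cdot)$ for this limit.

Put $n_1=\lceil n/(1+\varepsilon)\rceil$, $u=\Pi\rho/\|\Pi\rho\|$ and $\omega=2(v-2)\|\Pi\rho\|/n_1\le1$. Generate $n_1$ independent balanced columns $x$ as follows. Choose a sign $\pm$ with mean $\omega$. Then choose $x$ uniformly subject to having $\lfloor ks/v\pm\frac12\|\Pi\rho\|\rfloor$ ones in $U=\{a:\rho_a=t+1\}$.

We have $\langle u,x\rangle=\pm\frac12+o(1)$. Given the sign, $\Pi x$ has mean $\langle u,x\rangle u$. Its covariance is $\frac14+o(1)$ times the identity on the zero-sum vectors supported on $U$, and likewise on the complement of $U$. Hence
$$\mathbf E\,\Pi x=\tfrac\omega2u+o(1),\qquad\mathbf E\,\Pi xx^{\mathrm T}\Pi=\tfrac14\Pi+o(1)$$
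in norm. By Proposition 1.3(b), some outcome $N_1$ has $\operatorname{dev}S(N_1)=o(n)$ and $\|\Pi N_1\mathbf 1-(v-2)\Pi\rho\|=o(n)$. By (5) and (13), the form $S_0-S(N_1)$ satisfies the hypotheses of Theorem 2.6 with $n-n_1$ in place of $n$. □

## 3. The upper bounds

Let $S=\mu\Pi+H$ be positive definite on $\mathbf 1^\perp$, and let $h_1,\dots,h_j$ be the eigenvalues of $H$ there. With $\phi(x)=x-\log(1+x)\ge0$, we have
$$\log\frac{\mu^j}{\det'S}=\frac{j\mu-\operatorname{tr}S}{\mu}+\sum_i\phi(h_i/\mu).\tag{14}$$

Until Section 3.3, $j$ is even. Call a form *optimal* if it maximizes $\det'$ among the finitely many positive semidefinite forms of trace at most $j\mu$. By Proposition 1.1, $\beta(j,n)\le v\det'S$ for an optimal $S$.

### 3.1. The integral case

The first two lemmas apply in the half-integral case as well.

**Lemma 3.1.** *Let $n\ge Cj$, and let $S=\mu\Pi+H$ be optimal. Then $\operatorname{tr}S=j\mu$ and $\|H\|_F^2=O(v)$. If $\mu\Pi+H'$ is a form of the same trace with $\|H'\|_F\le\|H\|_F$, then*
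$$\|H\|_F^2-\|H'\|_F^2\le C\,\frac vn\,(\|H\|+\|H'\|).$$

**Proof.** For a candidate form, (14) is $O(v/\mu^2)$. The same bound therefore holds for $S$, which gives $\|H\|\le\mu/2$ and $\|H\|_F^2=O(v)$.

Suppose that $\operatorname{tr}S<j\mu$. Both $v\operatorname{tr}S$ and $vj\mu=nk(k+1)$ are even, so the deficit is at least $2/v$. Let $G$ be the pseudoinverse of $S$, with largest diagonal entry $g=G_{aa}\le2/\mu<2/j$. Its row sums vanish, so $G_{ab}\le-g/j$ for some $b$. Subtracting $\Pi(e_ae_b^{\mathrm T}+e_be_a^{\mathrm T})\Pi$ from $S$ preserves semidefiniteness, raises the trace by $2/v$, and multiplies $\det'$ by
$$(1-G_{ab})^2-G_{aa}G_{bb}\ge1+2g/j-g^2>1.$$
This contradicts optimality. The last assertion follows from (14) and $\phi(x)=x^2/2+O(|x|^3)$. □

Every form has a unique decomposition $\Pi\operatorname{diag}(\lambda)\Pi+R$ with $\lambda\in\mathbb R^v$ and $R\in\mathscr R_v$, and the two terms are orthogonal. The next identity measures the cost of a nonzero $R$.

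**Lemma 3.2.** *Let $S=\Pi\operatorname{diag}(\lambda)\Pi+R$ be a form, and put $s=\sum_a\lambda_a$. There are numbers $q_a\ge\max\{0,\lambda_a^2-\lambda_a\}$ such that*
$$\Bigl\|S-\frac sv\Pi\Bigr\|_F^2=\frac{v-2}{v}\Bigl(\frac{s(v-s)}v+\sum_aq_a\Bigr)+\frac{(v-2)^2}{v(v-1)}\|R\|_F^2.$$

**Proof.** For distinct $a,b,c$, the number
$$Y=(e_a-e_b)^{\mathrm T}S(e_a-e_c)=\lambda_a+R_{bc}-R_{ab}-R_{ac}$$
is an integer. For fixed $a$, its mean over $b,c$ is $\lambda_a$. Let $q_a$ be the mean of $Y(Y-1)$. Integrality and convexity give the two lower bounds for $q_a$.

Over all distinct triples, $R_{ab}^2$ has mean $\|R\|_F^2/(v(v-1))$, and the mean of $R_{ab}R_{ac}$ is $-1/(v-2)$ times this. Therefore
$$\sum_aq_a=\|\lambda\|^2-s+\frac{3v-4}{(v-1)(v-2)}\|R\|_F^2.$$
By (4), the left side of the asserted identity is $\frac{v-2}v(\|\lambda\|^2-s^2/v)+\|R\|_F^2$. Eliminate $\|\lambda\|^2$. □

**Theorem 3.3.** *Let $j\ge4$ be even, $4\mid n(j+2)$ and $n\ge Cj$. Then $\beta(j,n)\le\beta_0$. For each $\varepsilon>0$, equality holds if $n\ge\max\{(1+\varepsilon)n_0,\ C_\varepsilon\,j\log j\}$. The inequality is strict if $n<(1-C/j)n_0$.*

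**Proof.** Let $S=\mu\Pi+H$ be optimal, and apply Lemma 3.2 to $S-t\Pi$. Its vector $\lambda$ has sum $s$, and
$$x:=\|H\|_F^2-\|S_0-\mu\Pi\|_F^2\ge\tfrac35\sum_aq_a+\tfrac9{20}\|R\|_F^2.$$
Thus $\|H\|\le\|R\|_F+\|\lambda\|_\infty+1=O(1+\sqrt x)$. Lemma 3.1 gives $x=O((1+\sqrt x)v/n)$, so $x<1/5$ when $C$ is large.

It follows that $\|R\|_F^2<1/2$. For distinct $a,b,c,d$, the integer
$$(e_a-e_b)^{\mathrm T}S(e_c-e_d)=R_{ac}-R_{ad}-R_{bc}+R_{bd}$$
has modulus at most $\sqrt2\|R\|_F<1$, and hence vanishes. Proposition 1.2 gives $R=0$. Then $\lambda$ is integral, and $q_a<1$ forces $\lambda_a\in\{0,1\}$. So $S_0$ is the only optimal form, up to permutation. This proves the bound, and Corollary 2.7(b) gives equality in the stated range.

Conversely, equality implies $S_0=S(N)$ for a balanced $N$. By (5) and (13),
$$\Bigl(\frac{v-2}{2v}\,n_0\Bigr)^2=\|\Pi N\mathbf 1\|^2\le n\|S_0\|\le n(\mu+1)=\bigl(1+O(1/j)\bigr)\frac{n^2}4.$$
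Hence $n\ge(1-C/j)n_0$. □

### 3.2. The half-integral case

**Theorem 3.4.** *There are $j_0$ and $C$ such that $\beta(j,n)=\max\{\beta_1,\beta_{-1}\}$ whenever $4\mid j$, $j\ge j_0$, $n$ is odd and $n\ge Cj^{3/2}$.*

**Proof.** By Corollary 2.7(a), it suffices to identify an optimal form $S=\mu\Pi+H$. By Lemma 3.1,

$(*)$ no form of the same trace has a value of $\|H\|_F^2$ that is smaller by more than $1/10$.

Here $o(\cdot)$ refers to $j\to\infty$. Put $t=\lfloor\mu\rfloor$ and $s=v(\mu-t)$. By (4),
$$\|S_\chi-\mu\Pi\|_F^2\le s(v-s)/v+\tfrac38v+O(1).$$
Lemma 3.2, applied to $S-t\Pi$, therefore gives $\|R\|_F^2\le\frac38v+O(1)$.

*A sparse representative.* Choose a representative $M$ of $S$ that minimizes $h=\sum_{a<b}M_{ab}^2$, and put $D_a=\sum_{b\ne a}M_{ab}$. Adding $\pm(e_a\mathbf 1^{\mathrm T}+\mathbf 1e_a^{\mathrm T})$ preserves $S$, so minimality gives $|D_a|\le j/2$.

We claim that $h=O(v)$. The off-diagonal entries of any representative are $R_{ab}+u_a+u_b$ for some real vector $u$. Pick a row $c$ of $R$ with norm $O(1)$, and a representative whose off-diagonal entries in row $c$ vanish. Its other off-diagonal entries are $R_{ab}-R_{ac}-R_{bc}+x$ for a constant $x$. Their squared distances from $x$ sum to $O(v)$. Since they are integers, the same is true of their squared distances from an integer $x_0$ nearest to $x$. Subtracting $x_0(\mathbf 1\mathbf 1^{\mathrm T}-e_c\mathbf 1^{\mathrm T}-\mathbf 1e_c^{\mathrm T})$ proves the claim.

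*It is nearly a star.* For the minimizing $M$, we have $D_a=(v-2)u_a+\sum_bu_b$, and orthogonality gives
$$\|R\|_F^2=2h-2(v-2)\|u\|^2-2\Bigl(\sum_au_a\Bigr)^2\ge2h-\frac2{v-2}\sum_aD_a^2.$$
Put $\Delta=\max|D_a|$. Since $\sum|D_a|\le2h$, only $O(v^{1/4})$ indices have $|D_a|\ge v^{3/4}$. By Cauchy–Schwarz, the off-diagonal entries among these indices have absolute sum $O(v^{3/4})$. Their values $|D_a|$ therefore sum to at most $h+o(v)$. Thus $\sum D_a^2\le\Delta h+o(v^2)$, and
$$h(1-\Delta/v)\le\tfrac3{16}v+o(v).\tag{15}$$

By (3), $\sum_{a<b}M_{ab}\equiv j/4\pmod{j/2}$, so $h\ge j/4$. Inserting $\Delta\le v/2$ in (15) gives $h\le\frac38v+o(v)$. Inserting $\Delta\le h$ then gives $h=v/4+o(v)$, and (15) yields $\Delta=v/4+o(v)$. After renumbering, there is thus a sign $\chi$ with
$$\sum_{a<b}M_{ab}=\chi j/4,\qquad D_0=\chi v/4+o(v).$$

*It is exactly a star.* Let $T'=\{b>0:M_{0b}=\chi\}$ and $z=h-|T'|$. Then $\bigl||T'|-j/4\bigr|\le z$. Consider
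$$\begin{aligned}y&=2(h-j/4)-(\chi D_0-j/4)\\&=\sum_{b>0}2(M_{0b}^2-\chi M_{0b})+\sum_{0<a<b}(2M_{ab}^2-\chi M_{ab}).\end{aligned}$$
The first expression is $o(v)$. The second is at least $z$, term by term. In particular, $D_a=o(v)$ for $a>0$. With $\rho=\operatorname{diag}M$, we also have $\|\rho-\mu\mathbf 1\|=O(\sqrt v)$, since $\|H\|_F^2$ and $h$ are $O(v)$.

Choose a $(j/4)$-set $T\not\ni0$ that contains $T'$ or is contained in it. Replace the off-diagonal part of $M$ by $\chi(e_0\mathbf 1_T^{\mathrm T}+\mathbf 1_Te_0^{\mathrm T})$. This preserves $\operatorname{tr}S$ and $\mathbf 1^{\mathrm T}M\mathbf 1$, and it changes the vector $(D_a)$ by at most $4z$ in $\ell_1$-norm.

Now apply (4) to $M-\mu I$. The first term drops by $2(h-j/4)$. In the second term, row 0 accounts for a rise of $(1+o(1))(\chi D_0-j/4)$, and the other rows account for $o(1)z$. So $\|H\|_F^2$ drops by $y-o(1)z\ge z/2$. By $(*)$, $z=0$.

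*The diagonal.* For this star and a fixed value of $\sum\rho_a$, (4) gives
$$\|H\|_F^2=\frac{v-2}v\|\rho\|^2-\frac{\chi j}v\rho_0-\frac{4\chi}v\sum_{a\in T}\rho_a+\text{const}.$$
If $\rho_a\ge\rho_b+2$, moving one unit from $a$ to $b$ saves at least $(v-3)/v$. If $\chi\rho_0<\chi\rho_a$, exchanging these entries saves at least $(j-4)/v$. Both contradict $(*)$. By (3), $\sum\rho_a=v\mu+\chi/2$.

It remains to distribute $\rho_1,\dots,\rho_j$ between $T$ and its complement. For each distribution, $v\det'S$ is given by (1) with $p'=\sum_{a\in T}1/\rho_a$. The derivative of its first factor with respect to $p'$ is $2p'-p-2\chi$. This has the sign of $-\chi$, since $p'\le p=O(v/n)$. Hence $T$ carries the largest remaining values of $\chi\rho_a$, and $S=S_\chi$ up to permutation. □

The two cases together give the algorithmic statement.

**Corollary 3.5.** *For even $j\ge4$ and $n\ge Cj^{3/2}$, the number $\beta(j,n)$ can be computed deterministically in time polynomial in $j$ and $\log n$. A largest $j$-simplex in $[0,1]^n$ can be constructed in expected time polynomial in $n$.*

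**Proof.** By Lemma 3.1 and Theorem 2.6, every optimal form is realized in the cube, and a realization can be found within the stated time. Theorems 3.3 and 3.4 supply an optimal form unless $j<j_0$. For $j<j_0$, Lemma 3.1 shows that $S-\lfloor\mu\rfloor\Pi$ belongs to a fixed finite list of forms, which can be searched. □

### 3.3. Odd dimensions

When $j$ is odd, balanced columns force $S(N)$ to have constant diagonal, so the irregularity must be carried by $R$. This is why regular graphs appear in [1]. The trace comparison used there, combined with Theorem 2.6, gives the following obstacle to a general formula.

**Theorem 3.6.** *Let $q\ge4$ be an integer and $v=2(q^2+q+1)$. Let $t\ge Cv^5$ satisfy $t\equiv q+1\pmod v$, and put $n=4(jt+q+1)/v$. Then*
$$\beta(j,n)\le v\,(t+q+1)\,(t^2-q)^{q^2+q},$$
*with equality if and only if there is a projective plane of order $q$.*

**Proof.** The incidence graph of such a plane has eigenvalues $\pm(q+1)$ once each and $\pm\sqrt q$ with multiplicity $q^2+q$ each. If $A$ is its adjacency matrix, Theorem 2.6 realizes $\Pi(tI-A)\Pi$, which attains the stated value.

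Conversely, suppose that $v\det'S(N)$ is at least this value. Since $j\mu=jt+q+1$, the quantity (14) is $O(vq/t^2)$. An unbalanced column would contribute at least $1/(v\mu)$, so $N$ is balanced. Put $A_{aa}=0$ and $A_{ab}=d_{ab}/2-t$. Then $S(N)=\Pi(tI-A)\Pi$. By (2) the row sums of $A$ equal $q+1$, and by (14) we have $\|A\|_F^2=O(vq)$.

Expand $\log\det(I-A/t)=-\sum_i\operatorname{tr}(A^i)/(it^i)$. Here $2^i\operatorname{tr}A^i$ is an integer, and $|\operatorname{tr}A^i|\le\|A\|_F^i$. As $t\ge Cv^5$, the sequence $(\operatorname{tr}A^2,\dots,\operatorname{tr}A^5)$ is lexicographically at most the sequence of power sums of the spectrum above, which is
$$\bigl(v(q+1),\ 0,\ v(q+1)(2q+1),\ 0\bigr).$$

The parities of the row sums of $N$ split the indices into classes of sizes $u\le v-u$, and $A_{ab}$ is nonintegral exactly between the classes. The sums of the entries within the two classes differ by $(v-2u)(q+1)$. Hence
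$$\operatorname{tr}A^2\ge u(v-u)/2+(v-2u)(q+1).$$
Since $v-u>4(q+1)$, this forces $u=0$ and $\operatorname{tr}A^2=v(q+1)$. So $A$ is the adjacency matrix of a $(q+1)$-regular graph.

For such a graph the next three traces are at least the displayed values, and equality in all three excludes cycles of length 3, 4 and 5. A $(q+1)$-regular graph of girth at least 6 on $2(q^2+q+1)$ vertices is the incidence graph of a projective plane of order $q$ [17]. Thus the plane exists, and $v\det'S(N)$ equals the stated value. □
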